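\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\title{A Short Proof of Descent for Regularized L21\\ Semi-Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rhodes and Jiang showed that each of the two updates of their Regularized L21 Semi-Nonnegative Matrix Factorization (L21 SNF) decreases its objective. We prove both statements from the inequality $2st\le s^2+t^2$ and the Cauchy--Schwarz inequality, without logarithms, derivatives or any minimization. For the multiplicative update, the change in the squared error of each column is bounded by terms that cancel in pairs. The proof allows zero entries and shows that the decrease is strict whenever the updated factor moves.
\end{abstract}

\section{Background}

Matrix factorization compresses a data matrix $X$ by approximating it with a product $WH$ of smaller matrices. The factors are usually improved one at a time, and the basic guarantee for such a method is that no step increases the loss.

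This note gives a short proof of that guarantee for the L21 SNF algorithm of Rhodes and Jiang \cite{RJ}. Section 2 recalls the algorithm, Section 3 contains the whole proof, and Section 4 works through two examples.

The standard proof technique is that of Lee and Seung \cite{LS} for non-negative matrix factorization (NMF). One builds an auxiliary function lying above the loss and shows that the update minimizes it. For quadratic losses with coefficients of both signs, Sha et al.\ \cite{Sha}, Ding, Li and Jordan \cite{DLJ}, and Lange and Zhou \cite{LZ} bound the positive terms by the arithmetic-geometric mean inequality and the negative terms by $z\ge1+\log z$. Of these, \cite{DLJ} is closest to our subject, since it treats the same square-root update for the Frobenius loss. Brand and Chen \cite{BC} study the update without the square root. Xiao and Chen \cite{XC} analyze a variant of theirs using a quadratic auxiliary function and a semidefiniteness lemma.

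We keep the usual bound on the positive terms. On the negative terms we use the cruder bound $z\ge 2-1/z$, which reduces them to the same form as the positive ones. The resulting estimate is not minimized by the update, but it vanishes there. Stepping to a point where an upper bound regains its starting value is the majorization-equalization idea of F\'evotte and Idier \cite{FI}. Relaxing a bound to a sum of two powers is a device of Yang and Oja \cite{YO}, and bounds of a similar reciprocal shape occur in boosting \cite{CSS}. Our contribution is the observation that these ideas settle the square-root update by a single cancellation. We know of no earlier proof that argues this way.

\section{L21 SNF}

Semi-NMF \cite{DLJ} handles data of mixed sign by requiring only $H$ to be non-negative. Rhodes and Jiang combine it with the L2-1 loss, which was used for feature selection in \cite{Nie} and for NMF in \cite{Kong}. Let $X\in\mathbb R^{m\times n}$, $W\in\mathbb R^{m\times k}$, $H\in\mathbb R_+^{k\times n}$ and $\alpha\ge0$. Write $x^{(j)}$ and $h^{(j)}$ for the $j$th columns of $X$ and $H$. The objective is
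\begin{equation}\label{obj}
J(W,H)=\sum_{j=1}^n\|x^{(j)}-Wh^{(j)}\|+\frac\alpha2\|W\|_F^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. (In \cite{RJ} the squared norm of $W$ is written $\|W\|_2^2$ and evaluated as $\operatorname{tr}W^TW$.)

Put $a^\pm=\max(\pm a,0)$, applied entrywise to vectors and matrices, and let
\[
\Omega=W^TW,\qquad \Phi=W^TX,\qquad \rho_j=\|x^{(j)}-Wh^{(j)}\|,\qquad D=\operatorname{diag}(1/\rho_1,\dots,1/\rho_n).
\]
The algorithm consists of the two updates
\begin{align}
W'&=XDH^T(\alpha I+HDH^T)^{-1},\label{W}\\
H'_{ij}&=H_{ij}\sqrt{\frac{(\Phi^+D)_{ij}+(\Omega^-HD)_{ij}}{(\Phi^-D)_{ij}+(\Omega^+HD)_{ij}}}.\label{H}
\end{align}
Formula \eqref{W} presupposes that every $\rho_j$ is positive and that the inverse exists. We assume nothing further. In \eqref{H} the weight $D_{jj}$ cancels, so we read that formula without $D$, and it then makes sense even if $\rho_j=0$. An entry whose denominator vanishes is left unchanged. Clearly $H'\ge0$.

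\section{Proof of Convergence}

The main result of \cite{RJ} is the pair of statements below, which we number as they do. We begin with the update of $W$.

\medskip\noindent\textbf{Theorem 1.} \emph{The update \eqref{W} satisfies $J(W',H)\le J(W,H)$.}

\medskip\noindent\textbf{Proof.} Let $e_j=x^{(j)}-Wh^{(j)}$, $e'_j=x^{(j)}-W'h^{(j)}$ and $\rho'_j=\|e'_j\|$. Formula \eqref{W} says that $\alpha W'=(X-W'H)DH^T$. Take the Frobenius inner product of this equation with $W'-W$, and note that $(W'-W)h^{(j)}=e_j-e'_j$. This gives the equality in
\begin{equation}\label{chainW}
\begin{split}
\frac\alpha2\big(\|W'\|_F^2-\|W\|_F^2\big)
&\le\alpha\langle W',W'-W\rangle
=\sum_j\frac{\langle e'_j,e_j-e'_j\rangle}{\rho_j}\\
&\le\sum_j\frac{\rho'_j(\rho_j-\rho'_j)}{\rho_j}
\le\sum_j(\rho_j-\rho'_j).
\end{split}
\end{equation}
The first inequality adds $\frac\alpha2\|W'-W\|_F^2$, the second is Cauchy--Schwarz, and the third adds $\sum_j(\rho_j-\rho'_j)^2/\rho_j$. Comparing the two ends proves the theorem. $\square$

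\medskip
For the update of $H$ we use one fact about rescaling a symmetric matrix.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $(a_{il})$ be a real symmetric matrix, and put $P_i=\sum_l a_{il}^+$ and $N_i=\sum_l a_{il}^-$. Suppose that each $r_i\ge0$ satisfies $r_i=1$ or $P_ir_i^2=N_i$. Then $\sum_{i,l}a_{il}r_ir_l\le\sum_{i,l}a_{il}$.}

\medskip\noindent\textbf{Proof.} If $a_{il}<0$, then $N_i,N_l>0$ and hence $r_i,r_l>0$. Apply $1-z\le1/z-1$ to the negative terms. Then apply $st\le(s^2+t^2)/2$ to all terms and use symmetry:
\begin{equation}\label{chainH}
\begin{split}
\sum_{i,l}a_{il}(r_ir_l-1)
&\le\sum_{a_{il}>0}a_{il}^+(r_ir_l-1)+\sum_{a_{il}<0}a_{il}^-(r_i^{-1}r_l^{-1}-1)\\
&\le\sum_i\Big[P_i(r_i^2-1)+N_i(r_i^{-2}-1)\Big].
\end{split}
\end{equation}
The second term in the bracket is absent when $N_i=0$. If $r_i=1$, the bracket is zero. Otherwise it equals $(N_i-P_i)+(P_i-N_i)=0$ when $N_i>0$, and $-P_i\le0$ when $N_i=0$. $\square$

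\medskip\noindent\textbf{Theorem 2.} \emph{The update \eqref{H} increases none of the column errors $\|x^{(j)}-Wh^{(j)}\|$. In particular, $J(W,H')\le J(W,H)$.}

\medskip\noindent\textbf{Proof.} Let $x,h,h'$ be corresponding columns of $X,H,H'$, and let $w_1,\dots,w_k$ be the columns of $W$. Put $v_0=-x$ and $v_i=h_iw_i$ for $1\le i\le k$, and let $a_{il}=\langle v_i,v_l\rangle$. Since $h\ge0$, for $i\ge1$ we have
\[
P_i=h_i\big((W^Tx)^-+\Omega^+h\big)_i,\qquad N_i=h_i\big((W^Tx)^++\Omega^-h\big)_i .
\]
These are $h_i$ times the denominator and $h_i$ times the numerator in \eqref{H}. So $h'_i=r_ih_i$, where $P_ir_i^2=N_i$, or $r_i=1$ if the denominator vanishes. With $r_0=1$, Lemma 1 gives
\[
\|Wh'-x\|^2=\sum_{i,l=0}^k a_{il}r_ir_l\le\sum_{i,l=0}^k a_{il}=\|Wh-x\|^2.\qquad\square
\]

This completes the proof. If the updates are applied in turn, each computed from the current pair $(W,H)$, then $J$ is non-increasing for as long as they are defined. Since $J\ge0$, its values along an infinite run converge.

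\medskip\noindent\textbf{Remark.} Although \cite{RJ} proves only the weak inequalities, both are strict unless the factor is unchanged.

Equality in \eqref{chainW} forces $\alpha(W'-W)=0$, $\rho'_j=\rho_j$ and $\langle e'_j,e_j\rangle=\rho_j^2$. Then $e'_j=e_j$ for all $j$, so $(W'-W)(\alpha I+HDH^T)=0$ and $W'=W$.

Now suppose that a column error is unchanged in Theorem 2, and let $i\ge1$. If some $a_{il}$ is negative, equality in the two steps of \eqref{chainH} gives $r_ir_l=1$ and $r_i=r_l$, so $r_i=1$. If $N_i=0$ and $r_i\ne1$, the bracket $-P_i$ must vanish while the denominator in \eqref{H} does not, so $h_i=0$. In every case $h'_i=h_i$.

\section{Examples}

The first example shows the cancellation in Lemma 1. Take
\[
x=\begin{pmatrix}3\\1\end{pmatrix},\quad
W=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\quad
h=\begin{pmatrix}1\\1\end{pmatrix},\quad\text{so that}\quad
(a_{il})=\begin{pmatrix}10&-3&2\\-3&1&-1\\2&-1&2\end{pmatrix}.
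\]
Here $(P_1,N_1)=(1,4)$ and $(P_2,N_2)=(4,1)$, so $r_1=2$ and $r_2=\frac12$. The corresponding brackets in \eqref{chainH} are $3-3$ and $-3+3$. The squared error falls from $9$ to $\frac52$.

The second example shows why the updates must be applied in turn. Theorems 1 and 2, here and in \cite{RJ}, hold one factor fixed. The pseudocode in \cite{RJ}, read literally, computes both new factors from the old pair, and this can increase $J$. Let $m=n=k=1$, $\alpha=0$, $X=1$ and $W=H=\frac13$. Then $W'=3$ and $H'=1$, and
\[
J(W,H)=\tfrac89,\qquad J(W',H)=0,\qquad J(W,H')=\tfrac23,\qquad J(W',H')=2.
\]

\section{Discussion}

The proof in \cite{RJ} passes through six lemmas and two propositions, and it imports two inequalities from \cite{DLJ,Kong}. Here it is replaced by the chains \eqref{chainW} and \eqref{chainH}. The first is a compressed form of the classical reweighting argument \cite{Wei,Nie,Kong}, so the main saving lies in Theorem 2.

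Cancelling $D$ removes the weighted loss and the passage back to the L2-1 norm. That alone would still leave the argument of \cite{DLJ}, which bounds four kinds of terms separately, assembles an auxiliary function, and finds its minimum from the gradient and Hessian. Treating $-x$ as one more vector merges the linear and quadratic terms, and the reciprocal bound makes the minimization unnecessary. For $P,N>0$, the function $P(r^2-1)+N(r^{-2}-1)$ vanishes at $r=1$ and at $r=\sqrt{N/P}$, and the latter is exactly the multiplier in \eqref{H}.

Lemma 1 uses only symmetry, so it also covers indefinite quadratic forms and updates of any subset of the coordinates. As in \cite{RJ}, the convergence established here is that of the objective values. We make no claim about convergence of the factors themselves.

\end{document}
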